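# A Short Proof of the Necessary Conditions of Optimality for a Quasi-Linear Neutral Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short self-contained proof is given of Gorgodze's integral maximum principle and transversality conditions for a neutral problem with free end moments and a discontinuous initial condition. Misprints in the original statement are corrected, and the neutral coefficient is assumed bounded along the optimal control. An example shows that the statement is false without this tacit assumption.

&nbsp;

We work in the setting of [1]. Fix an interval $J=[a,b]$, an open set $O\subset\mathbb R^n$, a compact set $U\subset\mathbb R^r$, and bounded convex sets $M\subset O$, $V\subset\mathbb R^p$. The delays $\tau$ (absolutely continuous) and $\eta$ (of class $C^1$) satisfy
$$\tau(t)\le t,\quad \dot\tau(t)>0\ \text{a.e.},\qquad \eta(t)<t,\quad \dot\eta(t)>0 .$$
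Only their values on $J$ matter, so we may suppose that they map $\mathbb R$ onto $\mathbb R$. The inverses $\gamma=\tau^{-1}$ and $\sigma=\eta^{-1}$ have the same regularity. Put $\rho=\min\{\tau,\eta\}$ and $J_1=[\rho(a),b]$.

Write $\Delta$ for the $C^1$ maps $\varphi:J_1\to M$, with $\|\varphi\|=|\varphi(a)|+\sup|\dot\varphi|$. Write $\Omega_1$ and $\Omega_2$ for the measurable maps $J\to U$ and $J\to V$. The map $Q=(q^0,\dots,q^l)^T$ is of class $C^1$ on $J^2\times O^2$. The $n\times n$ matrix $A(t,v)$ is continuous on $J\times V$ and of class $C^1$ in $v$.

The map $f:J\times O^2\times U\to\mathbb R^n$ is measurable in $t$, continuous in $(x_1,x_2,u)$ and of class $C^1$ in $(x_1,x_2)$. Each compact $K\subset O$ admits a constant $m_K$ and an integrable $L_K$ with
$$|f|\le m_K,\qquad |f_{x_1}|+|f_{x_2}|\le L_K(t)\qquad\text{on } J\times K^2\times U .$$

An *element* is a tuple $\mu=(t_0,t_1,x_0,\varphi,u,v)\in J^2\times O\times\Delta\times\Omega_1\times\Omega_2$ with $t_0<t_1$. It determines the problem
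$$\dot x(t)=A(t,v(t))\dot x(\eta(t))+f(t,x(t),x(\tau(t)),u(t)),\quad t\in[t_0,t_1],\tag{1}$$
$$x=\varphi\ \text{ on }[\rho(t_0),t_0),\qquad x(t_0)=x_0 .\tag{2}$$

<u>DEFINITION 1.</u> A *solution* for $\mu$ is a map $x:[\rho(t_0),t_1]\to O$, absolutely continuous on $[t_0,t_1]$, for which (2) holds and (1) holds almost everywhere.

<u>DEFINITION 2.</u> An element is *admissible* if it has a solution with $q^i(t_0,t_1,x_0,x(t_1))=0$ for $i=1,\dots,l$.

<u>DEFINITION 3.</u> An admissible element $\tilde\mu=(\tilde t_0,\tilde t_1,\tilde x_0,\tilde\varphi,\tilde u,\tilde v)$ is *locally optimal* if, for some $\delta>0$ and some compact $X\subset O$, it minimizes $q^0(t_0,t_1,x_0,x(t_1))$ among the admissible elements with
$$|t_0-\tilde t_0|+|t_1-\tilde t_1|+|x_0-\tilde x_0|+\|\varphi-\tilde\varphi\|+\|f-\tilde f\|_X+\sup_J|v-\tilde v|\le\delta .$$
In this inequality $f$ and $\tilde f$ stand for $f(t,x_1,x_2,u(t))$ and $f(t,x_1,x_2,\tilde u(t))$, and
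$$\|f-\tilde f\|_X=\int_J\sup_{X^2}\Big(|f-\tilde f|+\sum_{i=1}^2|f_{x_i}-\tilde f_{x_i}|\Big)dt .$$

Let $\tilde x$ be the solution for $\tilde\mu$. A tilde on a derivative of $Q$ denotes its value at $(\tilde t_0,\tilde t_1,\tilde x_0,\tilde x(\tilde t_1))$. The argument $[t]$ abbreviates $(t,\tilde x(t),\tilde x(\tau(t)))$. Put
$$\tilde A(t)=A(t,\tilde v(t)),\quad \tilde A_v(t)\cdot v=\sum_j v^jA_{v^j}(t,\tilde v(t)),\quad \gamma_0=\gamma(\tilde t_0),\quad\sigma_0=\sigma(\tilde t_0),$$
$$\omega_0=(\tilde t_0,\tilde x_0,\tilde\varphi(\tau(\tilde t_0))),\qquad \omega_1=(\gamma_0,\tilde x(\gamma_0),\tilde x_0),$$
$$\omega_2=(\gamma_0,\tilde x(\gamma_0),\tilde\varphi(\tilde t_0)),\qquad \omega_3=(\tilde t_1,\tilde x(\tilde t_1),\tilde x(\tau(\tilde t_1))),$$
$$y_0=\tilde A(\tilde t_0)\dot{\tilde\varphi}(\eta(\tilde t_0))+\tilde f(\omega_0),\qquad y_1=\tilde A(\tilde t_1)\dot{\tilde x}(\eta(\tilde t_1))+\tilde f(\omega_3).$$

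<u>THEOREM 1.</u> *Suppose that $\tilde\mu$ is locally optimal, $\tilde t_0,\tilde t_1\in(a,b)$, the function $\tilde A$ is bounded, and $\dot\gamma(\tilde t_0)$ exists. Suppose also that:*

*(i) $\gamma_0,\sigma_0\in(\tilde t_0,\tilde t_1)$, and for some integers $m_1,m_2\ge0$,*
$$\eta^{m_1+1}(\tilde t_1)<\gamma_0<\eta^{m_1}(\tilde t_1),\qquad \eta^{m_2+1}(\tilde t_1)<\sigma_0<\eta^{m_2}(\tilde t_1);$$

*(ii) $\tilde f$ is continuous at $\omega_0,\dots,\omega_3$, and $\dot{\tilde x}(\eta(t))$ is continuous at $\tilde t_1$;*

*(iii) $\tilde A$ is continuous at $\tilde t_0$, $\tilde t_1$, $\sigma^i(\gamma_0)$ for $1\le i\le m_1$, and $\sigma^i(\sigma_0)$ for $0\le i\le m_2$.*

*Then there are a vector $\pi=(\pi_0,\dots,\pi_l)\ne0$ with $\pi_0\le0$ and a solution $\psi,\chi$ on $[\tilde t_0,\tilde t_1]$ of*
$$\begin{cases}\dot\chi(t)=-\psi(t)\tilde f_{x_1}[t]-\psi(\gamma(t))\tilde f_{x_2}[\gamma(t)]\dot\gamma(t),\\ \psi(t)=\chi(t)+\psi(\sigma(t))\tilde A(\sigma(t))\dot\sigma(t),\end{cases}\qquad \psi(t)=0\ \text{ for }t>\tilde t_1,\tag{3}$$
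*such that, for all $\varphi\in\Delta$, $u\in\Omega_1$, $v\in\Omega_2$,*
$$\begin{aligned}&\int_{\tau(\tilde t_0)}^{\tilde t_0}\psi(\gamma(t))\tilde f_{x_2}[\gamma(t)]\dot\gamma(t)\,(\varphi(t)-\tilde\varphi(t))\,dt\\&\qquad+\int_{\eta(\tilde t_0)}^{\tilde t_0}\psi(\sigma(t))\tilde A(\sigma(t))\dot\sigma(t)\,(\dot\varphi(t)-\dot{\tilde\varphi}(t))\,dt\le0,\end{aligned}\tag{4}$$
$$\int_{\tilde t_0}^{\tilde t_1}\psi(t)\big(f(t,\tilde x(t),\tilde x(\tau(t)),u(t))-\tilde f[t]\big)dt\le0,\tag{5}$$
$$\int_{\tilde t_0}^{\tilde t_1}\psi(t)\big(\tilde A_v(t)\cdot(v(t)-\tilde v(t))\big)\dot{\tilde x}(\eta(t))\,dt\le0,\tag{6}$$
*and*
$$\begin{aligned}\pi\tilde Q_{t_0}={}&\chi(\tilde t_0)y_0+\psi(\sigma_0)\tilde A(\sigma_0)\big(y_0-\dot{\tilde\varphi}(\tilde t_0)\big)\dot\sigma(\tilde t_0)\\&+\psi(\gamma_0)\big(\tilde f(\omega_1)-\tilde f(\omega_2)\big)\dot\gamma(\tilde t_0),\end{aligned}\tag{7}$$
$$\pi\tilde Q_{t_1}=-\psi(\tilde t_1)y_1,\qquad \pi\tilde Q_{x_0}=-\chi(\tilde t_0),\qquad \pi\tilde Q_{x_1}=\chi(\tilde t_1).\tag{8}$$
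*Moreover, the integrands in (5) and (6) are nonpositive almost everywhere.*

<u>REMARK.</u> This is Theorem 1 of [1], with three points to note.

1. In [1], the second line of (3) has $\dot\psi$ for $\psi$, and the last plus sign of (7) is missing. These are misprints: the printed system would not reduce to the usual adjoint equation for $A=0$, and the printed (7) would not be homogeneous in $\pi$.
2. The continuity of $\dot\tau$ at $\tilde t_0$, assumed in [1], is not needed. We use only the existence of the number $\dot\gamma(\tilde t_0)$ that occurs in (7).
3. Boundedness of $\tilde A$ is not written in [1]. It is automatic if $V$ is compact or $A$ is bounded, and the example after the proof shows that it cannot be omitted. No bound on $A_v$ is required, since the last assertion of the theorem gives (6) a meaning in every case.

The idea of the proof is to rewrite (1), (2) on the fixed interval $J$, so that a shift of $t_0$ becomes a sum of three needle variations.

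First multiply $f$ by $\zeta(x_1)\zeta(x_2)$, where $\zeta\in C^1$ has compact support in $O$ and equals $1$ near $\tilde x([\tilde t_0,\tilde t_1])\cup\tilde\varphi(J_1)$. Solutions staying near this set are unaffected. Now $f$ is defined for all $x_1,x_2\in\mathbb R^n$, it is bounded, and $|f_{x_1}|+|f_{x_2}|\le L(t)$ for an integrable $L\ge1$.

For an absolutely continuous $z:(-\infty,b]\to\mathbb R^n$, consider
$$\dot z(t)=A(t,v(t))\dot z(\eta(t))+g_\mu(t,z)\quad(t\in J),\qquad z(t)=x_0\quad(t\le a),\tag{9}$$
where
$$\begin{aligned}g_\mu(t,z)={}&\mathbf 1_{[t_0,\sigma(t_0))}(t)\,A(t,v(t))\dot\varphi(\eta(t))+\mathbf 1_{[t_0,\gamma(t_0))}(t)\,f(t,z(t),\varphi(\tau(t)),u(t))\\&+\mathbf 1_{[\gamma(t_0),\infty)}(t)\,f(t,z(t),z(\tau(t)),u(t)).\end{aligned}$$
Let $h=\min_J(t-\eta(t))>0$. Since $g_\mu=0$ for $t<t_0$, steps of length $h$ show that $\dot z=0$ there. Hence on $[t_0,t_1]$ equation (9) is exactly (1), (2), with $x=z$.

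Put $c=1+\sup|\tilde A|$ and $w(t)=\exp(-\lambda\int_a^tL)$. Then $\int_t^bwL\le w(t)/\lambda$, and $w(\sigma(t))\le e^{-\lambda h}w(t)$ for $a\le t\le\eta(b)$. Fix $\lambda$ so large that
$$c\,w(\sigma(t))\dot\sigma(t)\le\tfrac14w(t)\quad(a\le t\le\eta(b)),\qquad \int_t^bwL\le\tfrac14w(t)\quad(t\in J).\tag{10}$$
For $y\in L_1(J,\mathbb R^n)$, extended by zero, set
$$\|y\|_w=\int_Jw|y|,\qquad (F_\mu y)(t)=A(t,v(t))y(\eta(t))+g_\mu\Big(t,\ x_0+\int_a^{\,\cdot}y\Big).$$
This norm is equivalent to the $L_1$ norm.

<u>LEMMA 1.</u> *If $|A(t,v(t))|\le c$ on $J$, then (9) has a unique solution $z_\mu$, and*
$$\|\dot z_\mu-y\|_w\le2\|F_\mu y-y\|_w\quad\text{for all }y\in L_1 .\tag{11}$$

*Proof.* Equation (9) says that $\dot z=F_\mu\dot z$. We have
$$|F_\mu y-F_\mu y'|(t)\le c\,|y-y'|(\eta(t))+L(t)\int_a^t|y-y'|.$$
Multiply by $w$ and integrate, substituting $t=\sigma(s)$ in the first term and using Fubini's theorem in the second. By (10), $F_\mu$ is a contraction with constant $\frac12$. Both claims follow. ∎

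Write $\tilde z=z_{\tilde\mu}$. Uniqueness also holds with $\tilde t_1$ in place of $b$, so $\tilde z=\tilde x$ on $[\tilde t_0,\tilde t_1]$. Let $P_1(t)=\tilde f_{x_1}[t]$ on $[\tilde t_0,\tilde t_1]$ and $P_2(t)=\tilde f_{x_2}[t]$ on $[\gamma_0,\tilde t_1]$, both being zero elsewhere.

<u>LEMMA 2.</u> *There are bounded measurable $(l+1)\times n$ matrix functions $\Psi,\Xi$ on $[a,\tilde t_1]$ such that, with $\Psi=0$ for $t>\tilde t_1$,*
$$\Psi(t)=\Xi(t)+\Psi(\sigma(t))\tilde A(\sigma(t))\dot\sigma(t),\qquad \Xi(t)=\tilde Q_{x_1}+\int_t^\infty\!\Psi P_1+\int_{\gamma(t)}^\infty\!\Psi P_2 .\tag{12}$$
*The function $\Psi$ is continuous at $\tilde t_0$, $\sigma_0$ and $\gamma_0$. Every absolutely continuous $\xi$ that is constant for $t\le a$ satisfies*
$$\tilde Q_{x_1}\xi(\tilde t_1)=\Xi(\tilde t_0)\xi(a)+\int_a^{\tilde t_1}\Psi\,\big(\dot\xi-\tilde A\,\dot\xi\circ\eta-P_1\xi-P_2\,\xi\circ\tau\big)\,dt .\tag{13}$$

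*Proof.* Insert the second formula of (12) in the first. By (10) and $\gamma(t)\ge t$, the right side is a contraction of $\Psi$ in the norm $\sup|\Psi|/w$. This gives $\Psi$ and $\Xi$. The function $\Xi$ is absolutely continuous, is constant on $[a,\tilde t_0]$, and satisfies
$$\dot\Xi=-\Psi P_1-\big((\Psi P_2)\circ\gamma\big)\dot\gamma,\qquad \Xi(\tilde t_1)=\Psi(\tilde t_1)=\tilde Q_{x_1}.$$

On $(\eta(\tilde t_1),\tilde t_1)$ we have $\Psi=\Xi$. By (i), $\Psi$ is therefore continuous at $\sigma^{m_1}(\gamma_0)$ and $\sigma^{m_2}(\sigma_0)$. By (12), continuity of $\Psi$ and $\tilde A$ at $\sigma(t)$ implies continuity of $\Psi$ at $t$. Hence (iii) carries the continuity back to $\gamma_0$, $\sigma_0$ and $\tilde t_0$.

Substitute $t=\sigma(s)$ and $t=\gamma(s)$ in the two delayed terms of (13). The integral becomes $\int_a^{\tilde t_1}(\Xi\dot\xi+\dot\Xi\xi)$, which proves (13). ∎

We now introduce the variations. Let $S_k$ be the set of $t\in J$ such that
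$$|A(t,v)-\tilde A(t)|\le k|v-\tilde v(t)|\quad\text{for all }v\in V\text{ with }|v-\tilde v(t)|<1/k .$$
These sets are measurable, as it suffices to test a countable dense set of $v$. They increase to $J$ because $A$ is differentiable in $v$. For $u\in\Omega_1$ put
$$h_u(t)=\Psi(t)\big(f(t,\tilde x(t),\tilde x(\tau(t)),u(t))-\tilde f[t]\big),\qquad t\in[\tilde t_0,\tilde t_1].$$
Let $Z=\{\eta^k(\tilde t_1):k\ge0\}$. By (i), $\gamma_0,\sigma_0\notin Z$, and hence also $\tilde t_0\notin Z$.

A *variation* is a tuple $d=(s_0,s_1,\bar x,\varphi,u,v,\theta)$ in which:

- $s_0,s_1\in\mathbb R$, $\bar x\in\mathbb R^n$, $\varphi\in\Delta$ and $u\in\Omega_1$;
- $v\in\Omega_2$ equals $\tilde v$ outside some $S_k$;
- $\theta\in(\tilde t_0,\tilde t_1)\setminus(Z\cup\{\gamma_0,\sigma_0\})$ is a Lebesgue point of $h_u$.

Assign to it the vector
$$\begin{aligned}W(d)={}&(\tilde Q_{t_0}-Y)s_0+(\tilde Q_{t_1}+\tilde Q_{x_1}y_1)s_1+(\tilde Q_{x_0}+\Xi(\tilde t_0))\bar x\\&+h_u(\theta)+\int_{\tilde t_0}^{\tilde t_1}\Psi(t)D(t;\varphi-\tilde\varphi,v-\tilde v)\,dt,\end{aligned}$$
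where
$$Y=\Psi(\tilde t_0)y_0-\Psi(\sigma_0)\tilde A(\sigma_0)\dot{\tilde\varphi}(\tilde t_0)\dot\sigma(\tilde t_0)+\Psi(\gamma_0)\big(\tilde f(\omega_1)-\tilde f(\omega_2)\big)\dot\gamma(\tilde t_0).$$
The function $D$ is zero for $t<\tilde t_0$, and on $[\tilde t_0,\tilde t_1]$ it is given by
$$\begin{aligned}D(t;\delta\varphi,\delta v)={}&\mathbf 1_{[\tilde t_0,\gamma_0)}(t)\tilde f_{x_2}[t]\,\delta\varphi(\tau(t))+\mathbf 1_{[\tilde t_0,\sigma_0)}(t)\tilde A(t)\,\delta\dot\varphi(\eta(t))\\&+\big(\tilde A_v(t)\cdot\delta v(t)\big)\dot{\tilde x}(\eta(t)).\end{aligned}$$

Fix variations $d_1,\dots,d_N$. For $\alpha\in[0,\infty)^N$ with $\varepsilon=\sum\alpha_j$ small, define $\mu_\alpha=(t_0,t_1,x_0,\varphi,u,v)$ by adding to $\tilde t_i,\tilde x_0,\tilde\varphi,\tilde v$ the increments
$$\delta t_i=\sum\alpha_js_{ij},\quad \delta x_0=\sum\alpha_j\bar x_j,\quad \delta\varphi=\sum\alpha_j(\varphi_j-\tilde\varphi),\quad \delta v=\sum\alpha_j(v_j-\tilde v),$$
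and by setting $u=u_j$ on
$$E_j=[\theta_j+\alpha_1+\dots+\alpha_{j-1},\ \theta_j+\alpha_1+\dots+\alpha_j)$$
and $u=\tilde u$ elsewhere. For small $\varepsilon$ the $E_j$ are disjoint, even if some $\theta_j$ coincide. Since $M$ and $V$ are convex, $\mu_\alpha$ is an element.

<u>LEMMA 3.</u> *For small $\varepsilon$, the element $\mu_\alpha$ has a solution $x$ and lies in the neighbourhood of Definition 3. The map $Q[\alpha]=Q(t_0,t_1,x_0,x(t_1))$ is continuous, and*
$$Q[\alpha]=Q[0]+\sum_j\alpha_jW(d_j)+o(\varepsilon).\tag{14}$$

*Proof.* Write $\mu=\mu_\alpha$, $A=A(t,v(t))$ and $\xi=z_\mu-\tilde z$. All the $v_j$ equal $\tilde v$ outside a single $S_k$, so $\sup|A-\tilde A|=O(\varepsilon)$ and Lemma 1 applies.

*Step 1: the size of $\xi$.* Let $\hat\mu$ be obtained from $\tilde\mu$ by changing only $\tilde t_0,\tilde u$ to $t_0,u$. Put
$$\nu(t)=g_{\hat\mu}(t,\tilde z)-g_{\tilde\mu}(t,\tilde z),\qquad R(t,z)=(A-\tilde A)\dot{\tilde z}(\eta(t))+g_\mu(t,z)-g_{\hat\mu}(t,\tilde z).$$
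Let $E$ be the union of the $E_j$ and the three closed intervals joining $\tilde t_0$ to $t_0$, $\sigma_0$ to $\sigma(t_0)$, and $\gamma_0$ to $\gamma(t_0)$. It has measure $O(\varepsilon)$ and shrinks to the points $\theta_j,\tilde t_0,\sigma_0,\gamma_0$. The function $\nu$ is uniformly bounded and vanishes outside $E$.

Since $\mu$ and $\hat\mu$ share $t_0$ and $u$,
$$|R(t,z)|\le(\varepsilon+\sup|z-\tilde z|)\,\Lambda(t),$$
where $\Lambda$ is a fixed multiple of the integrable function $L+|\dot{\tilde z}\circ\eta|$. Hence
$$F_\mu\dot{\tilde z}-\dot{\tilde z}=\nu+R(\cdot,\tilde z+\delta x_0)$$
has norm $O(\varepsilon)$. By (11), $\|\dot\xi\|_w=O(\varepsilon)$, and so $\sup|\xi|=O(\varepsilon)$. Writing $R=R(\cdot,z_\mu)$ and subtracting the equations for $z_\mu$ and $\tilde z$, we obtain
$$\dot\xi=A\,\dot\xi\circ\eta+\nu+R,\qquad |R|\le C\varepsilon\Lambda,\tag{15}$$
with $C$ independent of $\alpha$.

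For small $\varepsilon$, the values of $\varphi$ and of $z_\mu|_{[t_0,t_1]}$ thus lie where $\zeta=1$. So $z_\mu$ gives a solution of the original problem. For the original $f$ we have $\|f-\tilde f\|_X\le2\int_E(m_X+L_X)\to0$, so $\mu$ lies in the required neighbourhood.

If $\alpha'\to\alpha$, then $F_{\mu_{\alpha'}}\dot z_\mu\to F_\mu\dot z_\mu=\dot z_\mu$ almost everywhere, with the majorant $c|\dot z_\mu\circ\eta|+\text{const}$. Dominated convergence and (11) give $z_{\mu_{\alpha'}}\to z_\mu$ uniformly. Hence $Q[\alpha]$ is continuous.

*Step 2: the term $R$.* Fix $t\in[a,\tilde t_1]$ different from $\theta_j,\tilde t_0,\sigma_0,\gamma_0$. For small $\varepsilon$ it lies outside $E$, so at $t$ the control $u$ and the indicators in $g_\mu,g_{\hat\mu}$ are those of $\tilde\mu$. Differentiability of $f$ in $(x_1,x_2)$ and of $A$ in $v$ gives, for almost every such $t$,
$$R-P_1\xi-P_2\,\xi\circ\tau-D(\cdot\,;\delta\varphi,\delta v)=o(\varepsilon).$$
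The left side is bounded by a constant times $\varepsilon\Lambda$; here we use $|\tilde A_v\cdot\delta v|\le k|\delta v|$ on $S_k$. By dominated convergence it is $o(\varepsilon)$ in $L_1$. Also, $(A-\tilde A)\,\dot\xi\circ\eta$ is $O(\varepsilon^2)$ in $L_1$. Therefore (13) and (15) give
$$\tilde Q_{x_1}\xi(\tilde t_1)=\Xi(\tilde t_0)\delta x_0+\int_{\tilde t_0}^{\tilde t_1}\Psi D(\cdot\,;\delta\varphi,\delta v)+\int_a^{\tilde t_1}\Psi\nu+o(\varepsilon).\tag{16}$$

*Step 3: the needles.* Put
$$G_1=\tilde A(t)\dot{\tilde\varphi}(\eta(t)),\quad G_2=\tilde f(t,\tilde z(t),\tilde\varphi(\tau(t))),\quad G_3=\tilde f(t,\tilde z(t),\tilde z(\tau(t))).$$
For small $\varepsilon$ the $E_j$ miss the other three intervals of $E$. The definition of $g_\mu$ then gives, for either sign of $\delta t_0$,
$$\int_a^{\tilde t_1}\!\Psi\nu=-\int_{\tilde t_0}^{t_0}\!\Psi(G_1+G_2)+\int_{\sigma_0}^{\sigma(t_0)}\!\Psi G_1-\int_{\gamma_0}^{\gamma(t_0)}\!\Psi(G_3-G_2)+\sum_j\int_{E_j}h_{u_j}.$$
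By (ii), (iii) and Lemma 2, each of the first three integrands on the right is continuous at its lower limit. Each $E_j$ has length $\alpha_j$ and lies within $\varepsilon$ of the Lebesgue point $\theta_j$. Hence
$$\int_a^{\tilde t_1}\Psi\nu=-Y\delta t_0+\sum_j\alpha_jh_{u_j}(\theta_j)+o(\varepsilon).\tag{17}$$

*Step 4: the final moment.* Let $I_0$ be the interval joining $\tilde t_1$ to $t_1$, and let $I_{i+1}=J\cap\eta(I_i)$. These intervals are empty for $i>(b-a)/h$. The nonempty ones shrink to points of $Z$, so they miss $E$ for small $\varepsilon$. By (15),
$$\int_{I_i}|\dot\xi|\le \frac{c}{\min_J\dot\eta}\int_{I_{i+1}}|\dot\xi|+C\varepsilon\int_{I_i}\Lambda .$$
The last term is $o(\varepsilon)$, so downward induction gives $\int_{I_0}|\dot\xi|=o(\varepsilon)$.

Near $\tilde t_1$ we have $\dot{\tilde z}=\tilde A\,\dot{\tilde x}\circ\eta+G_3$ almost everywhere. By (ii) and (iii), the right side is continuous at $\tilde t_1$, with value $y_1$. Thus
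$$x(t_1)-\tilde x(\tilde t_1)=\xi(\tilde t_1)+y_1\delta t_1+o(\varepsilon).$$
Together with (16), (17) and the differentiability of $Q$, this is (14). ∎

<u>PROOF OF THEOREM 1.</u> Let $e_0,\dots,e_l$ be the standard basis of $\mathbb R^{l+1}$. We claim that the convex cone generated by $e_0$ and all the vectors $W(d)$ is not the whole space.

Suppose that it is. Express each $\pm e_i$ as a nonnegative combination of generators, and write $\beta\in\mathbb R^{l+1}$ as $\sum(\beta_i^+e_i+\beta_i^-(-e_i))$. This gives variations $d_1,\dots,d_N$ and continuous nonnegative functions $\kappa(\beta),\alpha_j(\beta)$, all $O(|\beta|)$, with
$$\beta=\kappa(\beta)e_0+\sum_j\alpha_j(\beta)W(d_j).$$
By Lemma 3, the map
$$H(\beta)=Q[\alpha(\beta)]-Q[0]+\kappa(\beta)e_0$$
is continuous near $0$ and equals $\beta+o(|\beta|)$. For small $\varrho>0$, the map $\beta\mapsto\beta-H(\beta)-\frac\varrho2e_0$ therefore sends the ball $|\beta|\le\varrho$ into itself. By Brouwer's theorem it has a fixed point, at which
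$$Q[\alpha(\beta)]=Q[0]-\big(\kappa(\beta)+\tfrac\varrho2\big)e_0 .$$
Then $\mu_{\alpha(\beta)}$ is admissible and has a smaller value of $q^0$ than $\tilde\mu$. This contradicts local optimality and proves the claim.

A convex cone other than $\mathbb R^{l+1}$ lies in a closed half-space. So there is $\pi\ne0$ with
$$\pi_0\le0,\qquad \pi W(d)\le0\quad\text{for every variation }d .$$
Put $\psi=\pi\Psi$ and $\chi=\pi\Xi$. Lemma 2 gives (3) and $\psi(\tilde t_1)=\chi(\tilde t_1)=\pi\tilde Q_{x_1}$. Now vary one of $s_0,s_1,\bar x,\varphi,u,v$ at a time, keeping the others at $0,0,0,\tilde\varphi,\tilde u,\tilde v$.

- Arbitrary $s_1$ and $\bar x$ give the remaining equalities of (8).
- The choices $s_0=\pm1$ give $\pi\tilde Q_{t_0}=\pi Y$. This is (7), because $\psi(\tilde t_0)=\chi(\tilde t_0)+\psi(\sigma_0)\tilde A(\sigma_0)\dot\sigma(\tilde t_0)$.
- Arbitrary $\varphi$ gives (4), after the substitutions $t=\gamma(s)$ and $t=\sigma(s)$.
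- Arbitrary $u$ gives $\pi h_u(\theta)\le0$ for almost every $\theta$, and hence (5).
- Given $v\in\Omega_2$, use the control equal to $v$ on the part of $S_k$ where the integrand of (6) is positive, and to $\tilde v$ elsewhere. That part must have measure zero. Since $\bigcup S_k=J$, the integrand is nonpositive almost everywhere, and (6) follows. ∎

<u>EXAMPLE.</u> The theorem fails if $\tilde A$ may be unbounded. Take $n=l=1$, $J=[-1,2]$, $O=\mathbb R$, $M=U=\{0\}$, $V=(0,1]$, $\tau(t)=\eta(t)=t-1$, and
$$\dot x(t)=\dot x(t-1)/v(t)+x(t),\qquad q^0=x(t_1),\qquad q^1=x_0 .$$
Every admissible element has $x\equiv0$ and is therefore optimal. Choose $\tilde t_0=0$, $\tilde t_1=\frac32$, and $\tilde v(t)=\min\{1,|t-\frac54|\}$ for $t\ne\frac54$, with $\tilde v(\frac54)=1$. All the other hypotheses hold, with $m_1=m_2=0$.

From (3) and (8) we get $\psi=\chi=\pi_0e^{3/2-t}$ on $(\frac12,\frac32]$, and then
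$$-\dot\chi(t)=\chi(t)+\pi_0e^{1/2-t}/|t-\tfrac14|\quad\text{a.e. on }[0,\tfrac12].$$
Integrability of $\dot\chi$ forces $\pi_0=0$. Then $\chi\equiv0$ and $\pi_1=-\chi(0)=0$, so $\pi=0$.

We close with the relation to earlier work. The theorem is due to Gorgodze [1], who refers for its proof to the formula for the differential of the solution in [2] and to the extremal theory in topological vector spaces of [3]. Its prototype for retarded equations is [4], and [5] is a companion result for neutral equations. The closest detailed treatments I know are the memoirs [6] and [7], on related neutral problems. The second develops continuous dependence and variation formulas before turning to optimality, and, as I recall, it also replaces the discontinuous trajectory by a continuous auxiliary function. No result of these papers is used above.

The individual tools are classical. Needle variations and separation come from [8], and the use of Brouwer's theorem for a map differentiable at one point is as in [9]. Computing an increment through the adjoint equation goes back to [10]. The exponential weight is Bielecki's, and it is combined with needles for ordinary equations in [11], which builds on a proof by Michel. Moving the prehistory into the right-hand side is standard in [12].

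The saving here comes from the form (9). In it, $t_0$ occurs only in the indicators of $g_\mu$, and not in the term containing $\dot z\circ\eta$ or in the initial value. The initial moment can therefore be varied in the same way as the control. The two inequalities (10) then yield existence, continuous dependence and the adjoint solution, and no variational equation has to be solved.

REFERENCES

1. N. Gorgodze. *Necessary conditions of optimality for one class neutral type problems of optimal control*. Iv. Javakhishvili Tbilisi State University.
2. T. Tadumadze, N. Gorgodze. *Differentiability of solution of differential equations with deviating argument with respect to the initial data and the right-hand side*. Seminar of I. Vekua Institute of Applied Mathematics, Reports 23(1997), 108–119.
3. R. V. Gamkrelidze, G. L. Kharatishvili. *Extremal problems in linear topological spaces*. (Russian), Izv. Akad. Nauk SSSR Ser. Mat. 33(1969), 781–839.
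4. T. Tadumadze. *On new necessary condition of optimality of the initial moment in control problems with delay*. Mem. Differential Equations Math. Phys. 17(1999), 157–159.
5. N. Gorgodze. *Necessary conditions of optimality in neutral type optimal problems with non-fixed initial moment*. Mem. Differential Equations Math. Phys. 19(2000), 150–153.
6. A. Arsenashvili, I. Ramishvili, T. Tadumadze. *Necessary conditions of optimality for neutral variable structure optimal problems with discontinuous initial condition*. Mem. Differential Equations Math. Phys. 39(2006), 1–34.
7. T. Tadumadze, N. Gorgodze. *Variation formulas of a solution and initial data optimization problems for quasi-linear neutral functional differential equations with discontinuous initial condition*. Mem. Differential Equations Math. Phys. 63(2014), 1–77.
8. L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, E. F. Mishchenko. *The Mathematical Theory of Optimal Processes*. Interscience, 1962.
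9. H. Halkin. *Implicit functions and optimization problems without continuous differentiability of the data*. SIAM J. Control 12(1974), 229–236.
10. L. I. Rozonoer. *L. S. Pontryagin's maximum principle in the theory of optimal systems, I*. (Russian), Avtomat. i Telemekh. 20(1959), 1320–1334.
11. J. Blot, H. Yilmaz. *On the proof of Michel of the maximum Pontryagin principle*. arXiv:1904.01254 (2019).
12. N. V. Azbelev, V. P. Maksimov, L. F. Rakhmatullina. *Introduction to the Theory of Functional Differential Equations: Methods and Applications*. Hindawi, 2007.
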